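\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\dist}{dist}

\title{Optimal-Order Deflation by Split Eigenvectors for Diffusion Matrices with Lipschitz Coefficients on a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coarse space for deflation is often enlarged by cutting a few low eigenvectors into their pieces on subdomains. Bounds based on the angle to an invariant subspace show no gain from this splitting. We determine the gain for the $(2d+1)$-point discretization of a Dirichlet diffusion problem on the unit cube with a uniformly positive Lipschitz coefficient. Suppose that the $r$ lowest eigenvectors are split over $N$ subdomains of arbitrary shape and of diameter $O(N^{-1/d})$, with $rN$ less than the size of the matrix. Then the smallest nonzero eigenvalue of the deflated matrix has the order of the $(rN+1)$st eigenvalue of the original matrix, uniformly in $r$, $N$ and the mesh size. No coarse space of dimension $rN$ is better by more than a constant factor. The same holds for coarse correction and adapted deflation. For large $r$ and $N$ and cube-like subdomains, we also prove that order $r^{1/d}\log N$ correct digits in the eigenvectors are sufficient for this gain, and necessary in the worst case.
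\end{abstract}

\section{Introduction}
Suppose that a Krylov subspace method is applied to
$$Ax=b,$$
with $A\in\mathbb R^{n\times n}$ symmetric positive definite. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, let $v_1,\dots,v_n$ be corresponding orthonormal eigenvectors, and put $\cV_k=\operatorname{span}\{v_1,\dots,v_k\}$. If the columns of $Z$ are a basis of a coarse space $\cZ\ne\mathbb R^n$ and $E=Z^TAZ$, then the deflation, coarse correction and adapted deflation preconditioners are
$$P_D=I-AZE^{-1}Z^T,\qquad P_C=I+ZE^{-1}Z^T,\qquad P_A=P_D+ZE^{-1}Z^T .$$
We write $\mu(\cZ)$ for the smallest nonzero eigenvalue of $P_DA$.

The exact coarse space gives $\mu(\cV_r)=\lambda_{r+1}$. Zhao \cite{Zhao} bounded the spectra of $P_DA$, $P_CA$ and $P_AA$ when $\cZ$ has dimension $r$ and makes an angle $\theta$ with $\cV_r$. For the same situation Kahl and Rittich \cite[Theorem 4.2]{KR} proved
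$$\mu(\cZ)^{-1/2}\le\lambda_{r+1}^{-1/2}+\lambda_1^{-1/2}\sin\theta .$$
Such bounds cannot exceed $\lambda_{r+1}$. In the experiments of \cite[Section 4.2]{Zhao}, however, the coarse space is enlarged. The unknowns are partitioned into subdomains $D_1,\dots,D_N$, and an $r$-dimensional space $\cY$ of approximate eigenvectors is replaced by its \emph{splitting}
$$\cZ=\operatorname{span}\{\mathbf 1_{D_i}y:\ y\in\cY,\ 1\le i\le N\}.$$
A basis of $\cZ$ needs no more storage than a basis of $\cY$, although $\dim\cZ$ may be $rN$. Zhao suggests that $\cZ$ may carry more information about the lower part of the spectrum, but does not estimate how much. This is the question we study.

The construction has been used in several fields. Splitting the constant vector is the subdomain deflation of Nicolaides \cite{Nic}, and splitting near-kernel vectors gives the tentative prolongator of smoothed aggregation \cite{VMB}. L\"uscher \cite{Lus} found numerically that a few split low modes of the lattice Dirac operator approximate many other low modes. He called this \emph{local coherence}; see \cite{Har} for recent experiments, and \cite[Section 6.1]{KR} for a test of split eigenvectors on the Poisson matrix. For constant coefficients, approximation by restricted eigenfunctions is a form of Fourier extension, whose resolution power on an interval is analyzed in \cite{AH}. That analysis uses explicit eigenfunctions. Coarse spaces built from \emph{local} eigenproblems, such as that of \cite{GenEO}, have an approximation property by construction, but this says nothing about pieces of global eigenvectors.

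We consider $(2d+1)$-point diffusion matrices on the unit cube with a uniformly positive Lipschitz coefficient. As in the analysis of \cite{Zhao}, there is no first-level preconditioner. Assume for this overview that the subdomains have diameter $O(N^{-1/d})$ and that $rN<n$. For the splitting of $\cV_r$, the inclusion $\cV_r\subset\cZ$ and a Poincar\'e inequality give a lower bound of the order of $\lambda_{r+N}$. We prove that the sum can be replaced by the product:
\begin{equation}\label{eq:intro}
c\,\lambda_{rN+1}\le\mu(\cZ)\le\lambda_{rN+1},
\end{equation}
with $c>0$ independent of $r$, $N$ and the mesh size. The upper bound holds for every coarse space of dimension at most $rN$. For $r$ above a constant, we also prove that every unit vector in the span of the lowest $crN$ eigenvectors lies within $\exp(-cr^{1/d})$ of $\cZ$. To our knowledge, no bound of the order \eqref{eq:intro} has been published for variable coefficients.

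We then find how small the angle $\theta$ between $\cY$ and $\cV_r$ must be. For large $r$ and $N$, the condition $\log(1/\sin\theta)\ge Cr^{1/d}\log N$ preserves \eqref{eq:intro}. If some subdomain contains a cube with side of order $N^{-1/d}$, an example shows that this order cannot be lowered.

The proof uses a frequency function for the discrete heat equation. Frequency functions come from the theory of unique continuation \cite{GL,Poon}. We use the commutator form of the argument, as in \cite{EKPV,Phung}, and the exponential conjugation of a graph Laplacian, as in \cite{Dav,BHL}. What has to be proved here is a monotonicity estimate that is uniform in the mesh size and loses only a constant factor between the scale of a subdomain and that of the cube, also near faces and corners.

Section 2 treats exact eigenvectors and Section 3 inexact ones. Section 4 contains the examples.

\section{Coarse space spanned by split eigenvectors}
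Let $d\ge1$, let $1/h\ge2$ be an integer, and consider the grid of width $h$ in $[0,1]^d$. Vectors are grid functions that vanish on the boundary, so $n=(1/h-1)^d$. The matrix is defined by
$$u^TAu=\sum_{e=\{x,y\}}\kappa_e\,(u(x)-u(y))^2,$$
where $e$ runs over the edges of the grid. With $x_e$ the midpoint of $e$, we assume that for some $K\ge1$
\begin{equation}\label{eq:coef}
K^{-1}\le\kappa_e\le K,\qquad |\kappa_e-\kappa_{e'}|\le K|x_e-x_{e'}|\quad\text{for all }e,e'.
\end{equation}
This covers the finite difference scheme for $-\nabla\cdot(\kappa\nabla u)$ with a positive Lipschitz function $\kappa$. For $d=2$ it also covers linear finite elements on the uniform mesh of right triangles.

The subdomains form an arbitrary partition of the interior grid points into sets of diameter at most $H$ in the maximum norm, where $h\le H\le1$. All other distances and norms are Euclidean. Positive constants $c$, $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d$ and $K$. Unnumbered constants may change from line to line. Comparison with $\kappa_e\equiv1$ gives
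\begin{equation}\label{eq:weyl}
\lambda_k\asymp h^2k^{2/d}\quad(1\le k\le n),\qquad \|A\|\le4dK .
\end{equation}

We use the known identities \cite[Lemma 3.2 and Theorem 3.4]{KR}
\begin{equation}\label{eq:mu}
\frac1{\mu(\cZ)}=\max_{f\perp\cZ,\ \|f\|=1}f^TA^{-1}f=\max_{u\ne0}\frac{\dist(u,\cZ)^2}{u^TAu}.
\end{equation}
Since $(f^TAf)(f^TA^{-1}f)\ge1$ for unit vectors, they imply
\begin{equation}\label{eq:upper}
\mu(\cZ)\le\min_{f\perp\cZ,\ \|f\|=1}f^TAf\le\lambda_{\dim\cZ+1}.
\end{equation}

It is convenient to group the subdomains. Assign each of them to one of the cubes $H(\alpha+[0,1)^d)$, $\alpha\in\mathbb Z^d$, that it meets. Let $B_\alpha$ be the union of the subdomains assigned to $\alpha$, and discard the empty groups. Then $B_\alpha\subset H(\alpha+[-1,2]^d)$, and the splitting of $\cY$ contains $\mathbf 1_{B_\alpha}y$ for every $y\in\cY$.

The first lemma is a version of the classical estimate for one vector per subdomain.

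\begin{lemma}\label{le:one}
If $\cZ$ is the splitting of a space containing $v_1$, then $\mu(\cZ)\ge ch^2/H^2$.
\end{lemma}
\begin{proof}
Let $\hat B_\alpha$ be the smallest box of grid points containing $B_\alpha$, and let $u\in\mathbb R^n$. Suppose first that $\hat B_\alpha$ is within $10dH$ of the boundary. Summing differences along lines perpendicular to the nearest face shows that $\|\mathbf 1_{B_\alpha}u\|^2$ is at most $C(H/h)^2$ times the part of $u^TAu$ due to edges within $CH$ of $B_\alpha$.

For the other boxes we use the Harnack inequality \cite{Del}. It states that, for edge weights in $[K^{-1},K]$ on $\mathbb Z^{d+1}$, a nonnegative function that is harmonic on a graph ball satisfies $\max\le C\min$ on the concentric ball of half the radius. We may take $v_1>0$. If $2\cosh\omega-2=\lambda_1$, then $v_1(x)e^{\omega k}$ is harmonic in $(x,k)$, with unit weights in the direction of $k\in\mathbb Z$. Hence $\max v_1\le C\min v_1$ on $\hat B_\alpha$. The Poincar\'e inequality for $g=u/v_1$ on this box gives
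$$\min_{a\in\mathbb R}\|\mathbf 1_{B_\alpha}(u-av_1)\|^2\le C\frac{H^2}{h^2}\sum_{e=\{x,y\}\subset\hat B_\alpha}\kappa_ev_1(x)v_1(y)(g(x)-g(y))^2 .$$
The same sum over all edges between interior points equals $u^TAu-\lambda_1\|u\|^2$. Each edge is used for at most $C$ groups. Thus $\dist(u,\cZ)^2\le C(H/h)^2u^TAu$, and \eqref{eq:mu} applies.
\end{proof}

To obtain the dependence on $r$, we show that the heat flow quickly damps every $f\perp\cZ$. The idea is that a solution which starts in one subdomain, and decays slowly during one doubling of time, keeps decaying slowly for a long time. This is impossible if the solution is orthogonal to $\cV_r$.

\subsection{A frequency function}
Extend the weights evenly, and the vectors oddly, across the faces of the cube to the periodic grid $\mathbb T=(h\mathbb Z/2\mathbb Z)^d$. Condition \eqref{eq:coef} is preserved. We scale the inner product on $\mathbb T$ by $2^{-d}$, so that the extension is an isometry. Let $T_j$ be the shift by $h$ in direction $j$, let $\partial_j=(T_j-I)/h$, and let $\kappa_j(x)$ be the weight of the edge leaving $x$ in that direction. The operator
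$$L=\sum_j\partial_j^T\kappa_j\partial_j$$
acts on odd functions as $h^{-2}A$, and we also write $L$ for this matrix. Put $R(g)=\langle Lg,g\rangle/\|g\|^2$. A dot denotes a time derivative. If $\dot u=-Lu$ and $u\ne0$, then
\begin{equation}\label{eq:convex}
-\frac{d}{dt}\log\|u(t)\|=R(u(t))\quad\text{is nonnegative and nonincreasing.}
\end{equation}

Fix a grid point $\xi\in[0,1]^d$, and let $\rho(x)$ be the distance from $x$ to the set of points $(\pm\xi_1,\dots,\pm\xi_d)$. The points $\pm\xi_j$ cut the circle $\mathbb R/2\mathbb Z$ into one or two arcs. On an arc of length $l$, with arclength parameter $y$, put $p_j=(l/\pi)^2\sin^2(\pi y/l)$. Let $s\le2$ be the length of the shortest arc over all $j$, and let $\kappa_0$ be the weight of a fixed edge at $\xi$. Define the $C^2$ functions
$$p(x)=\sum_jp_j(x_j),\qquad \psi=\frac{p}{\kappa_0(1+4K^4p)} .$$
We have $4\rho^2/\pi^2\le p\le\rho^2$, $(p_j')^2=4p_j\cos^2(\pi y/l)$ and $p_j''=2-4\sin^2(\pi y/l)$. With $\zeta=\min\{1,\rho/s\}$, it follows that
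\begin{equation}\label{eq:psi}
\psi\asymp\rho^2,\qquad \kappa_0|\nabla\psi|^2=4\psi\,(1+O(\zeta)),\qquad \kappa_0\nabla^2\psi=2I+O(\zeta).
\end{equation}
An edge $e$ at $x$ satisfies $|\kappa_e-\kappa_0|\le K(\rho+h)$. If $h\le1/(8K^2)$, this gives $\kappa_e\le\frac54\kappa_0(1+4K^4p)$, and therefore
\begin{equation}\label{eq:five}
\kappa_e|\nabla\psi(x)|^2\le5\psi(x).
\end{equation}

Let $z(\xi)$ be the number of coordinates of $\xi$ that equal $0$ or $1$. Put $\bar h=M^{1+z(\xi)}h$, with a constant $M\ge2$ chosen below. For $t>0$ define
$$\sigma=(t^2+\bar h^2\psi)^{1/2},\qquad \phi=\frac{\sigma-t}{4\bar h^2}=\frac{\psi}{4(\sigma+t)}.$$
Thus $0\le\phi\le\psi/(8t)$, and
\begin{equation}\label{eq:deriv}
\begin{gathered}
\nabla\phi=\frac{\nabla\psi}{8\sigma},\qquad
\nabla^2\phi=\frac{\nabla^2\psi}{8\sigma}-\frac{\bar h^2\nabla\psi\nabla\psi^T}{16\sigma^3},\qquad
\nabla\dot\phi=-\frac{t}{\sigma^2}\nabla\phi,\\
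\dot\phi=-\frac{\psi}{4\sigma(\sigma+t)},\qquad \ddot\phi=\frac{\psi}{4\sigma^3}.
\end{gathered}
\end{equation}
We add the subscript $\xi$ when the centre matters. By \eqref{eq:psi}, we can fix $M=M(d,K)$ so large that
\begin{equation}\label{eq:M}
h|\nabla\phi|\le\tfrac14,\qquad \psi_{\xi'}\le M(\psi_\xi+|\xi-\xi'|^2)\quad\text{for all }\xi,\xi'.
\end{equation}

For a nonzero solution of $\dot u=-Lu$, put $U=t^{-1}e^\phi u$. With $\delta_j=h\partial_j\phi$, define
$$a_j=\kappa_j\cosh\delta_j,\qquad b_j=\frac{2\kappa_j\sinh\delta_j}{h},\qquad \Gamma_j=\frac{\kappa_j(\cosh\delta_j-1)}{h^2},$$
and let $\Gamma$ be the function $\sum_j(\Gamma_j+T_j^{-1}\Gamma_j)$. Writing $e^{-\delta}=\cosh\delta-\sinh\delta$ on each edge gives
\begin{equation}\label{eq:conj}
e^\phi Le^{-\phi}=L_a-\Gamma+J,\quad L_a=\sum_j\partial_j^Ta_j\partial_j,\quad J=\frac1{2h}\sum_j(b_jT_j-T_j^{-1}b_j).
\end{equation}
Here $J$ is skew-symmetric. Hence $\dot U=-(S+J)U$, where
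$$S=L_a+W,\qquad W=t^{-1}-\dot\phi-\Gamma .$$
The frequency function is
$$F(t)=t\,\frac{\langle SU,U\rangle}{\|U\|^2}=-t\,\frac d{dt}\log\|U(t)\| .$$

\begin{lemma}\label{le:W}
There is a constant $C_0\ge1$ such that, for $C_0h^2\le t\le4$,
$$\frac{\psi}{32\sigma^2}+\frac1{2t}\le W\le\frac{\psi}{4\sigma^2}+\frac1t .$$
In particular $F\ge1/2$, and $\|U(t)\|$ decreases, in this range.
\end{lemma}
\begin{proof}
For large $C_0$ the range is empty unless $h\le1/(8K^2)$. We have $|\nabla^2\phi|\le C/t$, and $\cosh\delta-1\le0.51\,\delta^2$ for $|\delta|\le1/4$. If $\bar\kappa$ is the largest weight at $x$, then \eqref{eq:five} gives
$$0\le\Gamma\le1.2\,\bar\kappa|\nabla\phi|^2+\frac{Ch^2}{t^2}\le\frac{3\psi}{32\sigma^2}+\frac{Ch^2}{t^2}.$$
The last term is at most $1/(2t)$ for large $C_0$. Finally, $-\dot\phi$ lies between $\psi/(8\sigma^2)$ and $\psi/(4\sigma^2)$.
\end{proof}

The next lemma says that $F$ is almost nonincreasing.

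\begin{lemma}\label{le:freq}
If $C_0h^2\le t_1\le t_2\le s^2$, then
$$F(t_2)^{-1/2}\ge F(t_1)^{-1/2}-C\Big(\frac{h}{\sqrt{t_1}}+\frac{\sqrt{t_2}}{s}\Big).$$
\end{lemma}
\begin{proof}
Fix $t\in[t_1,t_2]$ and put
$$w=\frac{\sqrt\psi}{\sigma}+\frac1{\sqrt t},\qquad \gamma=h+\frac ts,\qquad \eta=\min\{1,\gamma w\}.$$
Then $W\asymp w^2$, $w\ge1/2$, $hw\le C\eta$ and $1/2\le\gamma/t\le2t^{-1/2}$. The function $w$ has Lipschitz constant at most $C/t$, and $h/t\le t^{-1/2}\le w$. So $w$ and $\eta$ change by a bounded factor over distances $O(h)$. We use this whenever a shift occurs.

\emph{Step 1: the coefficients.} We have $1-t/\sigma\le\bar h\sqrt\psi/\sigma\le C\eta$. Also $\zeta\le C\eta$. Indeed, if $\sigma\le2t$ then $\rho/s\le Ctw/s$, and otherwise $1/2\le1-t/\sigma\le C\eta$. In particular, $\kappa_e=\kappa_0+O(\eta)$ for the edges near $x$. Let $\phi_j$ be the components of $\nabla\phi$, and put $Q=\kappa_0|\nabla\phi|^2$. From \eqref{eq:psi} and \eqref{eq:deriv},
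$$\phi_j=O(w),\qquad -\dot\phi=2Q+O(\eta w^2),\qquad t\ddot\phi=4Q+O(\eta w^2).$$
Difference quotients are averages of derivatives, and $h/t\le hw^2\le C\eta w$. The same formulas therefore give
$$\partial_j\phi=\phi_j+O(\eta w),\quad t\partial_j\dot\phi=-\phi_j+O(\eta w),\quad 4t\kappa_0\partial_k\partial_j\phi=I_{jk}+O(\eta),$$
also when the left sides are evaluated at a neighbouring point. Now use $\delta_j=O(hw)=O(\eta)$, $t\partial_k\kappa_j=O(\gamma)$ and the mean value theorem. We obtain $a_j\asymp1$ and
\begin{equation}\label{eq:ab}
\begin{gathered}
t\dot a_j=O(\gamma w),\qquad t\partial_ka_j=O(\gamma),\\
b_j=2\kappa_0\phi_j+O(\eta w),\qquad 2t\partial_kb_j=I_{jk}+O(\gamma w),
\end{gathered}
\end{equation}
as well as
$$\Gamma=Q+O(\eta w^2),\qquad t\dot\Gamma=-2Q+O(\eta w^2),\qquad t\partial_k\Gamma=\tfrac12\phi_k+O(\gamma w^2).$$
Consequently $t\partial_kW=\frac12\phi_k+O(\gamma w^2)$, and
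\begin{equation}\label{eq:Wder}
W+t\dot W=-Q+O(\gamma w^3),\qquad t\,b_k\partial_kW=\kappa_0\phi_k^2+O(\gamma w^3).
\end{equation}

\emph{Step 2: norms controlled by $S$.} For all $j,k$ we claim that
\begin{equation}\label{eq:reg}
\begin{gathered}
\|wU\|+\|\partial_jU\|\le C\langle SU,U\rangle^{1/2},\\
\|w^2U\|+\|w\partial_jU\|+\|L_aU\|+\|\partial_k\partial_jU\|\le C\|SU\|.
\end{gathered}
\end{equation}
The first line holds for every grid function by Lemma \ref{le:W}, which also gives $\|U\|\le2t\|SU\|$. Next,
\begin{align*}
\langle S(wU),wU\rangle&=\langle SU,w^2U\rangle+\sum_j\langle a_j(\partial_jw)^2U,T_jU\rangle\\
&\le\|SU\|\,\|w^2U\|+C\|SU\|^2 .
\end{align*}
The first line of \eqref{eq:reg}, applied to $wU$, now bounds $w^2U$ and $\partial_j(wU)$. This bounds $w\partial_jU=\partial_j(wU)-(\partial_jw)T_jU$ and $L_aU=SU-WU$. Finally, $\partial_ka_j=O(w)$, so
\begin{align*}
\|L_aU\|\,\|\partial_k^2U\|&\ge\langle L_aU,\partial_k^T\partial_kU\rangle=\sum_j\langle\partial_k(a_j\partial_jU),\partial_k\partial_jU\rangle\\
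&\ge c\sum_j\|\partial_k\partial_jU\|^2-C\sum_j\|w\partial_jU\|^2 .
\end{align*}
This proves \eqref{eq:reg}.

\emph{Step 3: cancellation.} Normalize $\|U(t)\|=1$. Put $\omega=\langle SU,U\rangle$ and $\Delta=\|(S-\omega)U\|$. Differentiating $F$ gives
\begin{equation}\label{eq:Fdot}
\dot F=\langle(S+t\dot S)U,U\rangle-2t\langle SU,JU\rangle-2t\Delta^2 .
\end{equation}
We show that the first two terms add up to $O(\mathcal E)$, where $\mathcal E=\gamma\omega^{1/2}\|SU\|$. For any grid functions $\chi$ and $g$,
\begin{equation}\label{eq:comm}
2\langle\chi g,Jg\rangle=-\sum_j\langle b_j(\partial_j\chi)g,T_jg\rangle .
\end{equation}
By \eqref{eq:comm}, \eqref{eq:Wder} and \eqref{eq:reg}, the contribution of $W$ is
$$\sum_j\langle\kappa_0\phi_j^2U,T_jU-U\rangle+O(\mathcal E)=h\sum_j\langle\kappa_0\phi_j^2U,\partial_jU\rangle+O(\mathcal E)=O(\mathcal E).$$

For the contribution of $L_a$, write $J=J_0+\beta/2$. Here $J_0=\frac12\sum_j(I+T_j^{-1})b_j\partial_j$, and $\beta$ is the function $\sum_jT_j^{-1}\partial_jb_j$, so $t\beta=d/2+O(\gamma w)$. The product rule gives
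$$\partial_kJ_0U=J_0\partial_kU+\tfrac12\sum_j(I+T_j^{-1})\big[(\partial_kb_j)\,T_k\partial_jU\big].$$
Since $\frac12(I+T_k^{-1})T_k=I+\frac h2\partial_k$, we obtain from \eqref{eq:ab} and \eqref{eq:reg}
$$2t\,\partial_kJ_0U=2tJ_0\partial_kU+\partial_kU+g_k,\qquad \|g_k\|\le C\gamma\|SU\| .$$
Therefore
$$2t\langle L_aU,JU\rangle=\langle L_aU,t\beta U\rangle+\sum_k\big\langle a_k\partial_kU,\ (2tJ-t\beta+I)\partial_kU+g_k\big\rangle .$$
The terms with $J$ on the right are $O(\mathcal E)$, by \eqref{eq:comm} with $\chi=a_k$ and by \eqref{eq:ab}. So are the terms with $g_k$. In the two terms with $t\beta$, the constant $d/2$ cancels and the remainders are $O(\mathcal E)$. Hence $2t\langle L_aU,JU\rangle=\langle L_aU,U\rangle+O(\mathcal E)$. By \eqref{eq:ab} we also have $\langle(L_a+t\dot L_a)U,U\rangle=\langle L_aU,U\rangle+O(\mathcal E)$. This proves the cancellation.

\emph{Step 4: integration.} We have $\|SU\|\le\omega+\Delta$ and $\gamma/t\le2t^{-1/2}\le C\omega^{1/2}$. So \eqref{eq:Fdot} gives
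$$\dot F\le C\gamma\omega^{1/2}(\omega+\Delta)-2t\Delta^2\le C\gamma\omega^{3/2}+C\gamma^2\omega/t\le C\gamma\,(F/t)^{3/2}.$$
Thus the derivative of $F^{-1/2}$ is at least $-C(ht^{-3/2}+s^{-1}t^{-1/2})$, and integration completes the proof.
\end{proof}

\subsection{Persistence of slow decay}
We call a nonzero function $g$ on $\mathbb T$ \emph{$(\xi,\tau,m)$-slow} if
$$\|e^{\phi_\xi(\cdot,\tau)}g\|\le e^m\|g\|\qquad\text{and}\qquad R(g)\le m/\tau .$$

\begin{lemma}\label{le:slow}
There is a constant $C$ with the following property. Let $m\ge1$ and $Cmh^2\le\tau\le4$. If a nonzero solution of $\dot u=-Lu$ satisfies
\begin{equation}\label{eq:doubling}
\|U(\tau)\|\ge e^{-m}\|U(\tau/2)\|,
\end{equation}
then $u(\tau)$ is $(\xi,\tau,Cm)$-slow.
\end{lemma}
\begin{proof}
By \eqref{eq:doubling}, $F(t)\le4m$ at some $t\in[3\tau/4,\tau]$. At this time the set where $tW\le8m$ carries at least half of $\|U\|^2$. On this set $\psi/\sigma^2\le256m/t$, by Lemma \ref{le:W}. For large $C$ this gives $1-t^2/\sigma^2=\bar h^2\psi/\sigma^2\le3/4$. So $\sigma\le2t$ and $\phi\le\psi/(8t)\le128m$ there. Hence
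$$\|u(t)\|\ge e^{-129m}\,t\|U(t)\|\ge e^{-130m}\,\tfrac\tau2\|U(\tau/2)\|\ge e^{-130m}\|u(\tau/2)\| .$$
By \eqref{eq:convex}, $R(u(\tau))\le R(u(t))\le520m/\tau$. It follows that
$$\|u(\tau)\|\ge e^{-130m}\|u(t)\|\ge e^{-260m}\tau\|U(\tau)\| ,$$
which is the other required inequality.
\end{proof}

Lemma \ref{le:freq} applies only until the solution feels the nearest face of the cube that does not contain $\xi$. We then move the centre onto that face. This happens at most $d$ times.

\begin{lemma}\label{le:persist}
There is a constant $C_1$ with the following property. If $m\ge1$, $\tau\ge C_1mh^2$ and $g$ is $(\xi,\tau,m)$-slow, then $u(t)=e^{-(t-\tau)L}g$ satisfies
$$R(u(t))\le C_1m/t\qquad\text{for }\tau\le t\le1/(C_1m).$$
\end{lemma}
\begin{proof}
Let $\tau_1=c_1s^2/m$ with a small constant $c_1\le1$. Put $\tau_2=\tau_1$ if $\tau_1\ge4\tau$, and $\tau_2=\tau$ otherwise. In both cases $s^2\le Cm\tau_2$. We first show that
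\begin{equation}\label{eq:stage}
R(u(t))\le\frac{Cm}t\ \text{ for }\tau\le t\le\max\{\tau_1,4\tau\},\qquad u(\tau_2)\text{ is }(\xi,\tau_2,Cm)\text{-slow}.
\end{equation}
On $[\tau,4\tau]$ we have $R(u(t))\le m/\tau\le4m/t$, which settles the case $\tau_1<4\tau$. Suppose that $\tau_1\ge4\tau$. Since $g$ is slow,
$$\|U(2\tau)\|\ge\frac{\|u(2\tau)\|}{2\tau}\ge\frac{e^{-m}\|g\|}{2\tau}\ge\tfrac12e^{-2m}\|U(\tau)\| .$$
So $F\le4m$ at some point of $[\tau,2\tau]$. If $c_1$ is small and $C_1$ is large, Lemma \ref{le:freq} gives $F\le16m$ on $[2\tau,\tau_1]$. Hence $\|U(t)\|\ge e^{-16m}\|U(t/2)\|$ for $4\tau\le t\le\tau_1$. By Lemma \ref{le:slow}, $u(t)$ is $(\xi,t,Cm)$-slow for these $t$. This proves \eqref{eq:stage}.

We now use downward induction on $z(\xi)$, increasing $C_1$ at each step. If $z(\xi)=d$, then $s=2$ and \eqref{eq:stage} is the assertion. Otherwise some coordinate of $\xi$ lies in $(0,1)$ at distance $s/2$ from $\{0,1\}$. Move it to the nearer endpoint and call the new centre $\xi'$. Then $z(\xi')=z(\xi)+1$, so $\bar h$ is multiplied by $M$.

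The function $\Phi(y)=((\tau_2^2+\bar h^2y)^{1/2}-\tau_2)/(4\bar h^2)$, with the old value of $\bar h$, is increasing and concave. It satisfies $\Phi(0)=0$ and $\Phi'\le1/(8\tau_2)$. By \eqref{eq:M},
$$\phi_{\xi'}(\cdot,M\tau_2)=\frac{\Phi(\psi_{\xi'})}M\le\Phi(\psi_\xi+s^2)\le\phi_\xi(\cdot,\tau_2)+Cm .$$
Thus $u(\tau_2)$ is $(\xi',M\tau_2,Cm)$-slow. Apply the induction hypothesis to it, with the time variable $t'=t+(M-1)\tau_2$. For $t\ge\tau_2$ we have $t\le t'\le Mt$. So $R(u(t))\le Cm/t$ for $\tau_2\le t\le1/(Cm)$. Together with \eqref{eq:stage}, this completes the induction.
\end{proof}

The last two lemmas give a constant $C_2\ge1$ such that, if $m\ge1$, $\tau\ge C_2mh^2$ and \eqref{eq:doubling} holds, then
\begin{equation}\label{eq:persist}
R(u(t))\le C_2m/t\qquad\text{for }\tau\le t\le1/(C_2m).
\end{equation}

\subsection{Spectral bounds}
Let $1\le r<n$ and $V=(v_1,\dots,v_r)$. Let $\cY$ have dimension $r$, and let $\theta$ be the largest principal angle between $\cY$ and $\cV_r$. Then $\|V^Tf\|\le\sin\theta\,\|f\|$ for every $f\perp\cY$. We allow $\theta>0$ in the next proposition because it is also used in Section 3. Put $m_0=\max\{4,d\}$.

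\begin{proposition}\label{pr:decay}
There are constants $c_0\le1$, $C_3$ and $C_4$ with the following property. Suppose that
\begin{equation}\label{eq:m}
m_0\le m\le c_0\min\{r^{1/d},H/h\},\qquad \sin\theta\le\Big(2+\frac{m}{Hr^{1/d}}\Big)^{-C_3m}.
\end{equation}
Then every unit vector $f$ orthogonal to the splitting of $\cY$ satisfies
$$\|e^{-tL}(I-VV^T)f\|\le\Big(\frac{C_4H^2}{mt}\Big)^{m/4}\qquad\text{for all }t>0 .$$
\end{proposition}
\begin{proof}
Put $\lambda=h^{-2}\lambda_{r+1}\asymp r^{2/d}$, $t_0=H^2/m$ and $t_*=2C_2m/\lambda$. For small $c_0$ we have $t_0\ge(C_0+C_2)mh^2$ and $t_*\le1/(C_2m)$. Since $t_*/t_0\le C(m/(Hr^{1/d}))^2$, we can choose $C_3$ so that
\begin{equation}\label{eq:theta}
\sqrt2\,(t_*/t_0)^{C_2m}\sin\theta\le1 .
\end{equation}

\emph{Step 1: one group.} Each $f_\alpha=\mathbf 1_{B_\alpha}f$ is orthogonal to $\cY$. We claim that
\begin{equation}\label{eq:local}
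\|e^{-tL}f_\alpha\|\le(Ct_0/t)^m\|f_\alpha\|\qquad(0<t\le t_*).
\end{equation}
We may assume that $f_\alpha\ne0$ and $t_0<t\le t_*$. It suffices to prove the bound for $u(t)=e^{-(t-t_0)L}f_\alpha$. Take $\xi\in B_\alpha$. On the support of the odd extension of $f_\alpha$ we have $\phi(\cdot,t_0)\le CH^2/t_0=Cm$. So $t_0\|U(t_0)\|\le e^{Cm}\|f_\alpha\|$.

Let $\tau$ be the first of the times $2t_0,4t_0,\dots$ that is at most $t_*$ and satisfies \eqref{eq:doubling}. If there is none, put $\tau=t_*$. Each doubling that ends before $\tau$ reduces $\|U\|$ by at least the factor $e^{-m}$. For $t\le\tau$ this gives
$$\|u(t)\|\le t\|U(t)\|\le e^{Cm}(t_0/t)^{m/\log2-1}\|f_\alpha\|\le(Ct_0/t)^m\|f_\alpha\| .$$
If $\tau<t\le t_*$, then \eqref{eq:persist} holds on $[\tau,t_*]$. In particular $R(u(t_*))\le\lambda/2$, so at least half of $\|u(t_*)\|^2$ belongs to $\cV_r$. Hence $\|u(t_*)\|\le\sqrt2\sin\theta\,\|f_\alpha\|$. By \eqref{eq:convex}, \eqref{eq:persist} and \eqref{eq:theta},
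$$\|u(t)\|\le(t_*/t)^{C_2m}\|u(t_*)\|\le(t_0/t)^{C_2m}\|f_\alpha\| .$$
This proves \eqref{eq:local}.

\emph{Step 2: summation over the groups.} We return to the cube. Fix $t\in[t_0,t_*]$, and put $u_\alpha=e^{-tL}f_\alpha$ and $\chi_\alpha=\dist(\cdot,B_\alpha)/\sqrt t$. Since $t\ge h^2$, the computation \eqref{eq:conj} shows that the symmetric part of $e^{\chi_\alpha}Le^{-\chi_\alpha}$ is at least $-C/t$. Hence $\|e^{\chi_\alpha}u_\alpha\|\le C\|f_\alpha\|$; this is the argument of Davies \cite{Dav}. At every point,
$$\sum_\alpha e^{-\chi_\alpha}\le C(1+\sqrt t/H)^d\le C(t/t_0)^{d/2}.$$
Two applications of the Cauchy--Schwarz inequality, followed by \eqref{eq:local}, give
$$\|e^{-tL}f\|^2\le C(t/t_0)^{d/2}\sum_\alpha\|e^{\chi_\alpha}u_\alpha\|\,\|u_\alpha\|\le(Ct_0/t)^{m/2},$$
because $m\ge d$ and $\sum_\alpha\|f_\alpha\|^2=1$. The final bound is trivial for $t<t_0$. As $I-VV^T$ commutes with $L$, the assertion follows for $t\le t_*$.

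\emph{Step 3: large times.} Between $t_*$ and $t>t_*$, the heat flow reduces the norm of a vector orthogonal to $\cV_r$ by at least the factor
$$e^{-\lambda(t-t_*)}\le(t_*/t)^{\lambda t_*}\le(t_*/t)^{m/4}.$$
So the assertion extends to all $t>0$.
\end{proof}

\begin{corollary}\label{co:inverse}
Under the hypotheses of Proposition \ref{pr:decay}, the vector $g=(I-VV^T)f$ satisfies $g^TA^{-1}g\le CH^2/(mh)^2$.
\end{corollary}
\begin{proof}
Put $t_1=eC_4H^2/m$. Then $\|e^{-t_1L}g\|^2\le e^{-m/2}$ and $\|g\|\le1$. By \eqref{eq:convex}, $\|e^{-tL}g\|^2\le e^{-mt/(2t_1)}$ on $[0,t_1]$. For $t\ge t_1$ the proposition gives $\|e^{-tL}g\|^2\le(t_1/t)^{m/2}$. Since $m\ge4$,
$$h^2g^TA^{-1}g=2\int_0^\infty\|e^{-tL}g\|^2\,dt\le\frac{12\,t_1}m=\frac{12eC_4H^2}{m^2},$$
as required.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Assume \eqref{eq:coef}, and let $1\le r<n$. Let $\cZ\ne\mathbb R^n$ be the splitting of $\cV_r$ over $N$ subdomains of diameter at most $H$, where $h\le H\le1$. Then
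$$c\min\Big\{1,\ r^{2/d}\frac{h^2}{H^2}\Big\}\le\mu(\cZ)\le C\min\{1,\ (rN)^{2/d}h^2\}.$$
In particular, if $NH^d\le\nu$ and $rN<n$, then \eqref{eq:intro} holds with a constant that depends only on $d$, $K$ and $\nu$.
\end{theorem}
\begin{proof}
The upper bounds follow from \eqref{eq:upper} and \eqref{eq:weyl}. Put $m=c_0\min\{r^{1/d},H/h\}$. The lower bound to be proved is $\mu(\cZ)\ge c(mh/H)^2$. If $m<m_0$, it follows from Lemma \ref{le:one}. Otherwise apply Corollary \ref{co:inverse} with $\theta=0$, so that $g=f$, and use \eqref{eq:mu}. The last statement follows from $H^{-2}\ge(N/\nu)^{2/d}$ and \eqref{eq:weyl}.
\end{proof}

Under the last hypotheses, splitting reduces the effective condition number by a factor of order $N^{2/d}$, whatever the value of $r$. The next theorem describes the gain in terms of angles.

\begin{theorem}\label{th:angle}
In the setting of Theorem \ref{th:main}, suppose that $m=c_0\min\{r^{1/d},H/h\}$ is at least $m_0$. Then, for $1\le k\le n$ and every unit vector $y\in\cV_k$,
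$$\dist(y,\cZ)\le\big(CHk^{1/d}/m\big)^{m/2}.$$
\end{theorem}
\begin{proof}
For a unit vector $f\perp\cZ$ we have $|y^Tf|\le e^{t\lambda_k/h^2}\|e^{-tL}f\|$. Take $t=mh^2/(4\lambda_k)$, and use Proposition \ref{pr:decay} and \eqref{eq:weyl}.
\end{proof}

A subdomain has at most $(2H/h)^d$ points. Therefore
\begin{equation}\label{eq:r}
rN<n\quad\text{implies}\quad r^{1/d}\le2H/h,
\end{equation}
and then $m\asymp r^{1/d}$. For $r$ above a constant and $k\le crH^{-d}$, the distance in Theorem \ref{th:angle} is thus at most $\exp(-cr^{1/d})$.

The other two preconditioners behave like deflation.

\begin{corollary}\label{co:three}
Assume \eqref{eq:coef}. For every coarse space $\{0\}\ne\cZ\ne\mathbb R^n$, the eigenvalues of $P_CA$ and $P_AA$ are real and at most $4dK+1$, and
$$\lambda_{\min}(P_CA)\asymp\lambda_{\min}(P_AA)\asymp\mu(\cZ).$$
Hence the bounds of Theorem \ref{th:main} also hold for these smallest eigenvalues.
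\end{corollary}
\begin{proof}
The spectrum of $P_AA$ is that of $P_DA$ with the zeros replaced by ones; see \cite[Theorem 3.3]{TNVE} or \cite[Section 2]{Zhao}. This proves the claim for $P_A$, because $\mu(\cZ)\le\|P_DA\|\le4dK$. The matrix $P_CA$ is similar to the sum of $A$ and an orthogonal projector, and
$$u^TP_C^{-1}u=\min_{y\in\cZ}\big(\|u-y\|^2+y^TAy\big)\ge\dist(u,\cZ)^2 .$$
Taking for $y$ the orthogonal projection of $u$ gives
$$u^TP_C^{-1}u\le2u^TAu+(1+2\|A\|)\dist(u,\cZ)^2 .$$
Now \eqref{eq:mu} yields $c\,\mu(\cZ)\le\lambda_{\min}(P_CA)\le\mu(\cZ)$.
\end{proof}

\section{Inexact eigenvectors}
The vectors that are split in a computation are only approximate eigenvectors. The following bound shows how much of the gain is guaranteed at a given angle. The parameter $m$ plays the role of the polynomial degree in a finite element space of mesh size $H$.

\begin{theorem}\label{th:inexact}
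Assume \eqref{eq:coef}. Let $\cY$ have dimension $r$ and make the angle $\theta$ with $\cV_r$. Let $\cZ\ne\mathbb R^n$ be its splitting over subdomains of diameter at most $H$. For every $m$ that satisfies \eqref{eq:m},
$$\frac1{\mu(\cZ)}\le C\Big(\frac{H}{mh}\Big)^2+\frac{\sin^2\theta}{\lambda_1}.$$
\end{theorem}
\begin{proof}
A unit vector $f\perp\cZ$ is orthogonal to $\cY$. Its component in $\cV_r$ therefore contributes at most $\sin^2\theta/\lambda_1$ to $f^TA^{-1}f$. Corollary \ref{co:inverse} bounds the contribution of the other component, and \eqref{eq:mu} completes the proof.
\end{proof}

\begin{corollary}\label{co:digits}
There are constants $r_0$ and $C_5$ with the following property. In the setting of Theorem \ref{th:inexact}, let $r\ge r_0$, $rN<n$ and $H\le1/2$. Then
$$\sin\theta\le H^{C_5r^{1/d}}\qquad\text{implies}\qquad \mu(\cZ)\ge c\,r^{2/d}h^2/H^2 .$$
\end{corollary}
\begin{proof}
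Take $m=c_0r^{1/d}/2$. By \eqref{eq:r}, the first condition in \eqref{eq:m} holds for large $r_0$. The second holds if $C_5\ge C_3$, because $2+m/(Hr^{1/d})\le H^{-2}$. If also $C_5\ge2$, then $\sin\theta\le H\,2^{-r^{1/d}}\le Hr^{-1/d}$. Since $\lambda_1\asymp h^2$, both terms in Theorem \ref{th:inexact} are at most $CH^2r^{-2/d}h^{-2}$.
\end{proof}

\section{Examples}
We give two explicit constructions. The first shows that the accuracy required in Corollary \ref{co:digits} has the right order. The second shows that some restriction on the coefficient is needed in Theorem \ref{th:main}.

\subsection{Perturbed eigenvectors}
\begin{theorem}\label{th:example}
Assume \eqref{eq:coef}, and suppose that one subdomain contains a cube of grid points of side $H_0$. There are constants $c_2$ and $C_6$ with the following property. If $m$ is an integer with
$$1\le m\le c_2H_0/h,\qquad q:=C_6H_0r^{1/d}/m<1,$$
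then there is an $r$-dimensional space $\cY$ with $\sin\theta\le q^{2m}$ whose splitting satisfies
$$\mu(\cZ)\le C(mh/H_0)^2 .$$
\end{theorem}
\begin{proof}
We construct a vector in the given cube that has a small Rayleigh quotient and is almost orthogonal to $\cV_r$. Let $l\ge4$ be an integer, chosen below. Take a cube of side $lh$ in the middle of the given one, with local indices $0\le i_j\le l$. Let $g$ be the unit vector proportional to $\prod_j\sin(2\pi i_j/l)$ there and zero elsewhere. Then $g^TAg\le Cl^{-2}$.

The entries of $g$ add up to zero. So the Poincar\'e inequality on the small cube gives $(g^Tu)^2\le C_7l^2\,u^TAu$ for all $u$, that is, $g^TA^{-1}g\le C_7l^2$. At least half of $\|g\|^2$ therefore belongs to eigenvalues $\lambda\ge1/(2C_7l^2)$.

Put $\bar\lambda=4dK$ and $k=\lceil2l(C_7\bar\lambda)^{1/2}\rceil$. The Fej\'er kernel defines a polynomial $\Theta$ of degree $k-1$ by
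$$\Theta(\bar\lambda\sin^2\omega)=1-\Big(\frac{\sin k\omega}{k\sin\omega}\Big)^2 .$$
On $[0,\bar\lambda]$ it takes values in $[0,1]$, and $\Theta(0)=0$. Markov's inequality for polynomials gives $\Theta(\lambda)\le k^2\lambda/\bar\lambda$. Also $\Theta(\lambda)\ge1-\bar\lambda/(k^2\lambda)\ge1/2$ for $\lambda\ge1/(2C_7l^2)$. We compose $\Theta$ with the standard majority polynomial and set
$$\Pi=\sum_{j=m}^{2m}\binom{2m}{j}\Theta^j(1-\Theta)^{2m-j}.$$
On $[0,\bar\lambda]$ we have $0\le\Pi\le\min\{1,(4\Theta)^m\}$, and $\Pi\ge1/2$ wherever $\Theta\ge1/2$. Hence $\|\Pi(A)g\|^2\ge1/8$. The unit vector $f=\Pi(A)g/\|\Pi(A)g\|$ thus satisfies
$$f^TAf\le Cl^{-2},\qquad \|V^Tf\|\le\sqrt8\,(4k^2\lambda_r/\bar\lambda)^m\le(Clhr^{1/d})^{2m}.$$

Since $\deg\Pi<2mk$, the support of $f$ lies in a cube of side $(l+4mk)h\le C_8mlh$ that is concentric with the small one. Choose $l=\lfloor H_0/(2C_8mh)\rfloor$, which is at least $4$ if $c_2$ is small. Then $f$ is supported in one subdomain and $f^TAf\le C(mh/H_0)^2$. For a suitable $C_6$ we also have $\|V^Tf\|\le q^{2m}<1$.

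Put $\cY=(I-ff^T)\cV_r$. This space has dimension $r$, because $f\notin\cV_r$. Every unit vector $y\in\cV_r$ lies within $|f^Ty|\le q^{2m}$ of $\cY$, so $\sin\theta\le q^{2m}$. Finally, $f$ is orthogonal to $\cY$ and supported in one subdomain. It is therefore orthogonal to the splitting of $\cY$, and \eqref{eq:upper} applies.
\end{proof}

\begin{corollary}\label{co:necessary}
Assume \eqref{eq:coef} and $rN<n$. Let the subdomains have diameter at most $H$, and let one of them contain a cube of grid points of side at least $\beta H$, where $0<\beta\le1$. For a sufficiently small constant $c$, suppose that
$$r^{-1/d}\le\varepsilon\le c\beta,\qquad H\le c\,\varepsilon^2 .$$
Then there is an $r$-dimensional space $\cY$, with splitting $\cZ$, such that
$$\sin\theta\le H^{\varepsilon r^{1/d}}\qquad\text{and}\qquad \mu(\cZ)\le C(\varepsilon/\beta)^2\,r^{2/d}h^2/H^2 .$$
\end{corollary}
\begin{proof}
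Take $m=\lceil\varepsilon r^{1/d}\rceil\le2\varepsilon r^{1/d}$ in Theorem \ref{th:example}, with $\beta H\le H_0\le H$. By \eqref{eq:r}, $m\le4\varepsilon H/h\le c_2H_0/h$. Moreover $q\le C_6H/\varepsilon\le H^{1/2}$, so $q^{2m}\le H^m$.
\end{proof}

Thus the exponent $C_5r^{1/d}$ in Corollary \ref{co:digits} cannot be replaced by $o(r^{1/d})$. When $H\asymp N^{-1/d}$, order $r^{1/d}\log N$ digits are needed to guarantee the full gain. This is a worst-case statement about the angle, and particular inaccurate vectors may do much better.

\subsection{A coefficient of high contrast}
\begin{proposition}\label{pr:contrast}
Let $d\ge2$. Fix $r$, the grid, and a partition in which one subdomain contains $2r+1$ consecutive points of a grid line. There are weights $\kappa_e\in\{\varepsilon,1\}$ for which the splitting $\cZ$ of $\cV_r$ satisfies
$$\mu(\cZ)/\lambda_{r+1}\to1,\qquad \mu(\cZ)/\lambda_{r+2}\to0\qquad\text{as }\varepsilon\to0 .$$
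\end{proposition}
\begin{proof}
Mark every second one of these points, $r+1$ in all. Give the weight $\varepsilon$ to the edges at the marked points and the weight $1$ to all others. Write $A=A_0+\varepsilon A_1$. Every unmarked point is joined to the boundary by a straight path that avoids the marked points. So the kernel of $A_0$ consists of the vectors supported on the marked points. The compression of $A_1$ to this kernel is $2dI$. Hence $\lambda_{r+1}=2d\varepsilon+O(\varepsilon^2)$, while $\lambda_{r+2}$ has a positive limit.

The kernel has dimension $r+1$, so it contains a unit vector $f\perp\cV_r$. This vector is supported in one subdomain and is therefore orthogonal to $\cZ$. By \eqref{eq:mu} and \eqref{eq:upper}, $\lambda_{r+1}\le\mu(\cZ)\le f^TAf=2d\varepsilon$.
\end{proof}

\section{Conclusion}
For diffusion matrices on a cube with a uniformly positive Lipschitz coefficient, $r$ eigenvectors split over $N$ subdomains of diameter $O(N^{-1/d})$ raise the lower end of the spectrum as far as $rN<n$ exact eigenvectors do, up to a constant factor. This holds for deflation, coarse correction and adapted deflation, on every uniform grid and in every dimension. For large $r$ and $N$ and cube-like subdomains, the accuracy needed to guarantee this gain is of order $r^{1/d}\log N$ digits.

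We have not estimated the constants, which must deteriorate at high contrast. The proof does not cover discontinuous coefficients of bounded contrast, eigenvectors of a Schwarz-preconditioned matrix as in the experiments of \cite{Zhao}, or the Dirac operators of \cite{Lus}.

\end{document}
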